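\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\diamond$}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\tie}{\mathrm{tie}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}

\title{Self-reflective control with compact input sets:\\ the minimal small-noise loss under random prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

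\begin{document}
\maketitle

\begin{abstract}
This paper determines, to leading order in the noise level, the smallest expected loss of optimality of output-feedback control when the input at each stage is confined to an arbitrary compact set. Hard bounds, integer inputs, and nonconvex costs are covered. The horizon is fixed, the model is smooth, and there are no state constraints. The nominal problem need not have a unique or nondegenerate solution. Instead, the loss is averaged over a random linear input price, and the results hold for almost every value of a quadratic input weight. The loss of model predictive control with an extended Kalman filter is shown to be the sum of two explicit terms of equal order. One extends the Riccati formula of self-reflective MPC. The other is a surface integral, over the prices at which two plans tie, of a quadratic form in the jump of the adjoint state. For Gaussian noise, a controller that uses both terms to schedule its probing inputs attains the smallest leading coefficient among all dual controllers. Here, probing inputs act only on the sensors and have a cost of the order of the noise variance. In an example, ignoring the surface term increases the loss by an arbitrarily large factor.
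\end{abstract}

\section{Introduction}

Since the work of Feldbaum~\cite{Feldbaum}, it has been understood that the input of a partially observed system both steers the state and determines what can be learned about it. The optimal compromise can rarely be computed. In practice, one combines a filter with certainty equivalent model predictive control (MPC), sometimes adding a penalty on the predicted estimation error.

Houska, Telen, Logist, and Van Impe~\cite{HTLV} derived such a penalty from the control objective itself. They approximate the expected loss of optimality by $\frac12\sum_k\Tr(\Phi_k\Sigma_k)$, where the variance $\Sigma_k$ solves a forward and the weight $\Phi_k$ a backward Riccati recursion. Their self-reflective MPC minimizes the nominal cost plus this term. The derivation requires a unique, nondegenerate minimizer at every stage and state. Their paper points out that hard input constraints invalidate the expansion where the active set changes, and leaves other strategies than Monte Carlo simulation for this case open. With integer inputs the difficulty is more basic: the feedback law is locally constant, so its derivatives assign no value to information at all.

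The same kind of regularity underlies the known higher order guarantees for certainty equivalence. Small-noise expansions go back to Fleming~\cite{Fleming}. Messerer, Baumg\"artner, Lucia, and Diehl~\cite{Messerer} prove fourth order suboptimality of nominal MPC for unconstrained state feedback with unique, nondegenerate minimizers. Convex multistage problems are treated in~\cite{Yan}. For linear systems with bilinear observations, separation can fail~\cite{Sattar}, the gap can grow linearly with the horizon~\cite{Maynard}, and belief space MPC has been proposed as an approximate remedy~\cite{Cao}. These results do not identify the smallest achievable loss when the nominal feedback law is discontinuous.

Discontinuous decisions are better understood in static problems. For a choice between two actions, it is classical that the Bayes risk is governed by the prior density at the point of indifference~\cite{Lindley,Raiffa}. The closest recent work is that of Ziliaskopoulos, Vinel, and Smith~\cite{ZVS}, who obtain the curvature of the regret in static linear optimization from the walls between optimality cones. Exact identities for static regret over nonconvex sets appear in~\cite{Aldridge}. Random linear perturbations of the cost are an established way of excluding degeneracy in continuous~\cite{Spingarn} and discrete~\cite{Beier} optimization. They do not settle the present question by themselves, because the nearly degenerate instances, although rare, contribute to the expected loss at leading order.

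\subsection{Contribution}

Section~\ref{sec:prelim} states the problem. The horizon is fixed, the input sets are compact, the states are unconstrained, and the cost contains a linear input price $c\in\R^d$ with a continuous, compactly supported density $\rho$. Optional probing inputs $s$ act on the sensors at a cost of order $\gamma^2$, where $\gamma$ is the noise level. Section~\ref{sec:example} shows that the expected loss cannot be found by averaging Taylor expansions. Sections~\ref{sec:mpc} and~\ref{sec:est} analyze the nominal problem and the filter.

The first main result is Theorem~\ref{thm:loss}. For almost every quadratic input weight, it gives the exact $\gamma^2$-coefficient of the loss of certainty equivalent MPC under a fixed probing schedule. The second is Theorem~\ref{thm:opt}. For the same weights and Gaussian noise, the minimal expected loss over \emph{all} causal controllers is
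\[
\gamma^2\left(\int\min_s L_\reg(c,s)\,\rho\dd c+\int_{\text{ties}}\min_s L_\tie(c,s)\,\rho\dd\HH^{d-1}\right)+o(\gamma^2),
\]
with explicit integrands, and a self-reflective controller attains it. In particular, without probing inputs, MPC with an extended Kalman filter is optimal at this order (Corollary~\ref{cor:sep}). The proofs require no classification of singularities. They bound the loss by second differences of a convex value function, whose structure follows from a theorem of Bianchini, De Lellis, and Robyr~\cite{BDR} on Hamilton--Jacobi equations. Section~\ref{sec:case} works out two examples and Section~\ref{sec:concl} concludes.

\subsection{Notation}

The Euclidean norm is $|\cdot|$, the pseudo-inverse of $M$ is $M^\dagger$, and $a_+=\max\{a,0\}$. The $j$-dimensional Hausdorff measure is $\HH^j$. For a sequence $u=(u_0,\dots,u_{N-1})$, we write $u_{<k}$ for its first $k$ blocks and $u_{\ge k}$ for the others. The letter $K$ denotes constants independent of $\gamma$. The letter $\Xi$ denotes a quantity of the form $K(1+|w|+|v|)^K$, where $w$ and $v$ are the noise sequences. Both may change from line to line. Limits refer to $\gamma\to0$ unless stated otherwise. Minimizers are global and are selected in an arbitrary Borel measurable way.

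\section{Preliminaries}\label{sec:prelim}

For a given $x_0$, a horizon $N$, and $0<\gamma\le1$, consider
\begin{equation}\label{eq:sys}
z_0=x_0+\gamma w_0,\qquad z_{k+1}=f(z_k,u_k,s_k)+\gamma w_{k+1},\qquad \eta_k=h(z_k,s_k)+\gamma v_k
\end{equation}
for $k=0,\dots,N-1$. Here, $u_k$ is the control input, $s_k$ a probing input, and $\eta_k$ the measurement. The stage cost is $l(z_k,u_k)$ and the terminal cost is $m(z_N)$. The following assumptions hold throughout.

\begin{assumption}\label{as:smooth}
The functions $f,h,l,m$ are of class $C^3$, and their derivatives up to order three grow at most polynomially.
\end{assumption}

\begin{assumption}\label{as:inputs}
The control sequence lies in $U=U_0\times\dots\times U_{N-1}\subset\R^d$ and the probing schedule $s=(s_0,\dots,s_{N-1})$ in a set $S$. All these sets are nonempty and compact. The state splits into a plant part and a possibly empty sensor part. The plant dynamics and the functions $l,m$ depend neither on the sensor part nor on $s$.
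\end{assumption}

\begin{assumption}\label{as:noise}
The variables $w_0,\dots,w_N$, $v_0,\dots,v_{N-1}$, and $c\in\R^d$ are independent, and their laws do not depend on $\gamma$. The noise variables are centered and have finite moments of all orders. Their variances are $\Sigma_0\succeq0$ for $w_0$, $W\succeq0$ for the other $w_k$, and $V\succ0$ for $v_k$. The price $c$ has a continuous density $\rho$ with compact support.
\end{assumption}

A schedule may select sensors, move them, or distribute a sampling budget. If $S$ is a single point, the splitting is no restriction. In all cases $u$ may have a dual effect, since the Jacobians of $f$ and $h$ depend on it.

Fix an input weight $\lambda\in\R$. Let $F(u,\omega)$ be the value of
\[
\sum_{k=0}^{N-1}l(z_k,u_k)+m(z_N)+\frac\lambda2|u|^2
\]
when $\gamma w$ is replaced by $\omega$ in~\eqref{eq:sys}. It does not depend on $s$. Put $J_c(u,\omega)=F(u,\omega)-c\cdot u$. Such a linear term arises from market prices in economic MPC and from input references in tracking problems.

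A \emph{controller} chooses $(u_k,s_k)$ as a Borel function of $c$ and $\eta_0,\dots,\eta_{k-1}$, such that $(u,s)\in U\times S$ for every measurement record. It may depend on $\gamma$. As in~\cite{HTLV}, its loss of optimality is measured against a controller that knows the disturbances in advance:
\begin{equation}\label{eq:loss}
\Delta=J_c(u,\gamma w)+\gamma^2\psi(s)-\min_{u'\in U}J_c(u',\gamma w).
\end{equation}
The continuous function $\psi\ge0$ is the cost of probing. The last term does not depend on the controller, so minimizing $\E\{\Delta\}$ is the dual control problem.

Let $x_k=x_k(u,s)$ be the noise-free trajectory, and let $A_k$ and $C_k$ be the state Jacobians of $f$ and $h$ along it. The gradient $p(u)=\nabla_\omega F(u,0)=(p_0,\dots,p_N)$ consists of the adjoint states
\begin{equation}\label{eq:adj}
p_N=\nabla m(x_N),\qquad p_k=A_k^\tr p_{k+1}+\nabla_xl(x_k,u_k).
\end{equation}
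By Taylor's theorem,
\begin{equation}\label{eq:taylor}
J_c(u,\gamma\omega)=J_c(u,0)+\gamma P_\gamma(u,\omega),\qquad
\big\|P_\gamma(\cdot,\omega)-p(\cdot)\cdot\omega\big\|_{C^1}\le\gamma K(1+|\omega|)^K,
\end{equation}
where the norm is taken on a ball containing $U$.

\section{Motivating Example}\label{sec:example}

Take $N=1$, $x_0=0$, $f=z+u$, $l=0$, $m=z^2/2$, $\lambda=1$, $\psi=0$, and $U=\{0,1\}$. With $X=w_0+w_1$,
\[
J_c(1,\gamma w)-J_c(0,\gamma w)=1-c+\gamma X .
\]
MPC switches on if $c>1$. For bounded noise and any fixed $c\ne1$, this decision is correct once $\gamma$ is small. Thus every Taylor coefficient of the loss vanishes for almost every price. However, the decision is wrong if $c$ lies between $1$ and $1+\gamma X$. Integrating over these prices gives
\[
\E\{\Delta\}=\tfrac12\gamma^2\rho(1)(\Sigma_0+W)+o(\gamma^2).
\]
The whole loss comes from a layer of width $\gamma$ around a tie. In a multistage problem one must also determine when the controller has to commit to one of the tied plans, what it can know by then, and whether more degenerate prices contribute.

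\section{Model Predictive Control}\label{sec:mpc}

At time $k$, certainty equivalent MPC minimizes the noise-free cost over the remaining horizon, starting from the estimate $y_k$ defined in Section~\ref{sec:est}. Let $\tilde w^k$ be the disturbance sequence whose only nonzero block is the $k$-th one, equal to $(y_k-x_k)/\gamma$. Including the inputs that have already been applied, the plan at time $k$ is
\begin{equation}\label{eq:mpc}
u^k\in\operatorname{argmin}\big\{J_c(u,\gamma\tilde w^k):\ u\in U,\ u_{<k}=u^{k-1}_{<k}\big\}.
\end{equation}
Since $y_0=x_0$, the plan $u^0$ is a nominal minimizer. The applied sequence is $u^{N-1}$.

Define
\[
\varphi(c)=\max_{u\in U}\{c\cdot u-F(u,0)\},\qquad R_c(u)=J_c(u,0)+\varphi(c).
\]
The nominal regret $R_c$ is nonnegative on $U$. The function $\varphi$ is convex and Lipschitz, and $\partial\varphi(c)$ is the convex hull of the nominal minimizers. For each such minimizer $\bar u$,
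\begin{equation}\label{eq:conj}
\varphi(c+b)-\varphi(c)-b\cdot\bar u=\max_{u\in U}\{b\cdot(u-\bar u)-R_c(u)\}.
\end{equation}
Because $U$ is a product, two plans $u,u'\in U$ can exchange their tails. The mixed second derivatives of $F(\cdot,0)$ are bounded on a ball containing $U$, so
\begin{equation}\label{eq:exch}
R_c(u_{<k},u'_{\ge k})+R_c(u'_{<k},u_{\ge k})\le R_c(u)+R_c(u')+K|u_{<k}-u'_{<k}|\,|u_{\ge k}-u'_{\ge k}|.
\end{equation}

For a minimizer $\bar u$, let $q_\gamma(t)=\gamma^{-2}R_c(\bar u+\gamma t)$ if $\bar u+\gamma t\in U$, and $q_\gamma(t)=\infty$ otherwise. For $H\succeq0$, let $q(t)=\frac12t^\tr H^\dagger t$ on $\ran H$ and $q(t)=\infty$ elsewhere. We call $\bar u$ \emph{nondegenerate}, with matrix $H$, if the following hold.
\begin{itemize}
\item[(N1)] For every $\epsilon>0$, we have $R_c(u)\ge\frac12(u-\bar u)^\tr(H+\epsilon I)^{-1}(u-\bar u)$ for all $u\in U$ near $\bar u$.
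\item[(N2)] For every $t\in\ran H$ there are $t_\gamma\to t$ with $q_\gamma(t_\gamma)\to q(t)$.
\end{itemize}
Condition (N1) implies $\liminf q_\gamma(t_\gamma)\ge q(t)$ whenever $t_\gamma\to t$.

A price is \emph{regular} if $\varphi$ has a second order Taylor expansion there, with Hessian $H(c)$. By Alexandrov's theorem~\cite{EG}, almost every price is regular, and $H$ is the density of the absolutely continuous part of the distributional Hessian $D^2\varphi$. The next lemma is a version of the duality for second order epi-derivatives~\cite[Chapter 13]{RW}.

\begin{lemma}\label{lem:regular}
At a regular price, the minimizer $\bar u$ is unique and nondegenerate with matrix $H(c)$. Moreover, $R_c(u)\ge\mu|u-\bar u|^2$ on $U$ for some $\mu>0$, and all minimizers at the price $c+b$ equal $\bar u+H(c)b+o(|b|)$ as $b\to0$.
\end{lemma}

\begin{proof}
Uniqueness follows from differentiability. By~\eqref{eq:conj}, $R_c(u)\ge b\cdot(u-\bar u)-\frac12b^\tr(H+\epsilon I)b$ for small $b$. The choice $b=(H+\epsilon I)^{-1}(u-\bar u)$ gives (N1), and compactness gives $\mu$. Again by~\eqref{eq:conj}, the convex functions
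\begin{equation}\label{eq:phig}
\varphi_\gamma(b)=\max_t\{b\cdot t-q_\gamma(t)\}\in\big[0,|b|^2/(4\mu)\big]
\end{equation}
converge locally uniformly to $\frac12b^\tr Hb$. Their subgradients therefore converge locally uniformly to $Hb$. The maximizers $t_\gamma$ in~\eqref{eq:phig} are subgradients, which proves the last claim. Finally, $q_\gamma(t_\gamma)=b\cdot t_\gamma-\varphi_\gamma(b)\to q(Hb)$, which is (N2).
\end{proof}

Let $T$ be the set of prices with more than one minimizer. A price in $T$ is a \emph{simple tie} if it has exactly two minimizers $u^+,u^-$ and both are nondegenerate. At a simple tie, put
\[
[u]=u^+-u^-,\qquad [p]=p(u^+)-p(u^-),\qquad \kappa=\min\{k:u_k^+\ne u_k^-\}.
\]
We call $\kappa$ the \emph{branching time}. The weight $\lambda$ is \emph{admissible} if $\HH^{d-1}$-almost every price in $T$ is a simple tie and
\begin{equation}\label{eq:sbv}
D^2\varphi=H(c)\dd c+\frac{[u][u]^\tr}{|[u]|}\,\HH^{d-1}|_T .
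\end{equation}

\begin{proposition}\label{prop:generic}
Almost every $\lambda\in\R$ is admissible.
\end{proposition}

\begin{proof}
Write $\varphi_\lambda$ to show the dependence on the weight. We use three published results.
\begin{itemize}
\item[(a)] For a convex function on $\R^n$, the set where the subdifferential has dimension at least $j$ is countably $\HH^{n-j}$-rectifiable~\cite{AAC}.
\item[(b)] If $E\subset\R^d\times\R$ is $\HH^d$-null, almost every slice $\{c:(c,\lambda)\in E\}$ is $\HH^{d-1}$-null~\cite[2.10.25]{Federer}.
\item[(c)] If $\phi$ is a viscosity solution of $\partial_t\phi+\frac12|\nabla\phi|^2=0$, then the derivative of $\nabla\phi(t,\cdot)$ has no Cantor part for all but countably many $t$~\cite[Theorem 1.1]{BDR}.
\end{itemize}

\emph{Three minimizers.} The function $(c,\lambda)\mapsto\varphi_\lambda(c)$ is convex, and each minimizer $u$ gives the subgradient $(u,-|u|^2/2)$. No three such points are collinear. By (a), the pairs $(c,\lambda)$ with at least three minimizers form an $\HH^d$-null set.

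\emph{Two minimizers.} Consider the tuples $(c,\lambda,u,u')$ for which $u\ne u'$ are the only minimizers. Cover them by countably many families as follows. In each family, $\tau=\lambda_1-\lambda\in[1,2]$ for a fixed integer $\lambda_1$, and $u,u'$ lie in two fixed closed balls whose radii are small compared with their squared distance. Put $\tilde c=c+\tau u$. The problem with price $\tilde c$ and weight $\lambda_1$ has the nominal regret
\begin{equation}\label{eq:shift}
R_c(\cdot)+\tfrac\tau2|\cdot-u|^2 .
\end{equation}
Take two members of one family, indexed by $1$ and $2$. Evaluating~\eqref{eq:shift} for each at the minimizer of the other and adding gives $|u_2-u_1|^2\le(\tilde c_2-\tilde c_1)\cdot(u_2-u_1)$. Hence $|u_2-u_1|\le|\tilde c_2-\tilde c_1|$.

Let $\Theta=(c,\tau)$, $\pi(u)=(u,|u|^2/2)$, and $n=\pi(u')-\pi(u)$. The vectors $\pi(u)$ and $\pi(u')$ are subgradients of a convex function at $\Theta$. Monotonicity, applied to the pairs $(u_1,u_2')$ and $(u_1',u_2)$, yields
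\begin{equation}\label{eq:mono}
|n_1\cdot(\Theta_2-\Theta_1)|\le K\big(|u_2-u_1|+|u_2'-u_1'|\big)|\Theta_2-\Theta_1|,
\end{equation}
with $K$ depending only on $U$. On the other hand,
\begin{equation}\label{eq:trans}
\begin{aligned}
\Theta_2-\Theta_1&=(\tau_2-\tau_1)(-u_1,1)+\big(\tilde c_2-\tilde c_1-\tau_2(u_2-u_1),\,0\big),\\
n_1\cdot(-u_1,1)&=\tfrac12|u_1'-u_1|^2 .
\end{aligned}
\end{equation}
Since the balls are small, these relations bound $|\tau_2-\tau_1|$ by a multiple of $|\tilde c_2-\tilde c_1|$. Thus $\Theta$ is a Lipschitz function of $\tilde c$ on some set $Y\subset\R^d$. Extend it to a Lipschitz map on $\R^d$. The second minimizer $u'$ is continuous on $Y$, because limits of minimizers are minimizers and only one of them lies in the second ball.

Almost every $\tilde c\in Y$ is a density point of $Y$ at which $\Theta$ is differentiable and which is regular for $\varphi_{\lambda_1}$, say with Hessian $\tilde H$. At such a point, Lemma~\ref{lem:regular}, \eqref{eq:mono}, and~\eqref{eq:trans} give
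\[
D\Theta\,b=(D\tau\,b)(-u,1)+\big((I-\tau\tilde H)b,\,0\big),\qquad n\cdot D\Theta\,b=0\qquad\text{for all }b.
\]
If $(I-\tau\tilde H)b=0$, it follows that $D\tau\,b=0$ and hence $D\Theta\,b=0$. By the area formula, $\Theta$ maps null sets and the set of its critical points to $\HH^d$-null sets. So, outside an $\HH^d$-null set of pairs $(c,\lambda)$, the matrix $\tilde H$ exists and $I-\tau\tilde H$ is invertible.

Condition (N2) for~\eqref{eq:shift}, together with $R_c\ge0$, gives $\tau\tilde H\preceq I$. Therefore $\tau\tilde H\prec I$. Subtracting the quadratic term in~\eqref{eq:shift} from (N1) and (N2) shows that $u$ is nondegenerate for $R_c$, with matrix $\tilde H(I-\tau\tilde H)^{-1}$. Both orderings of $u,u'$ are covered. By (b), for almost every $\lambda$, $\HH^{d-1}$-almost every tie is simple.

\emph{The Hessian.} The function $\phi(t,c)=-\varphi_{-t}(c)$ is a minimum of affine solutions of the equation in (c). It is a viscosity solution because the Hamiltonian is convex. Hence $D^2\varphi_\lambda$ has no Cantor part for almost every $\lambda$. Outside $T$, the gradient $\nabla\varphi$ is continuous. At a simple tie it has the approximate limits $u^\pm$ on the two sides of the hyperplane normal to $[u]$. The decomposition of the derivative of a function of bounded variation~\cite[Section 3.9]{AFP} now gives~\eqref{eq:sbv}.
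\end{proof}

\begin{remark}\label{rem:finite}
If $U$ is finite, $\varphi$ is piecewise affine and every minimizer is nondegenerate with $H=0$. Three non-collinear plans can tie only on a set of codimension two, and three collinear plans only for one value of $\lambda$. Thus only finitely many weights are excluded. None is excluded for binary inputs, nor is any weight for which $F(\cdot,0)$ is strictly convex.
\end{remark}

\section{State Estimation}\label{sec:est}

Along given sequences $(u,s)$, the linearized model is
\begin{equation}\label{eq:lin}
\xi_0=w_0,\qquad \xi_{k+1}=A_k\xi_k+w_{k+1},\qquad \tilde\eta_k=C_k\xi_k+v_k .
\end{equation}
Let $\hat\xi_k$ and $\hat w^k$ be the linear least squares estimates of $\xi_k$ and $w$ from $\tilde\eta_{<k}$. The variance of $\xi_k-\hat\xi_k$ satisfies
\[
\Sigma_{k+1}=A_k(\Sigma_k-\Lambda_kC_k\Sigma_k)A_k^\tr+W,\qquad \Lambda_k=\Sigma_kC_k^\tr(C_k\Sigma_kC_k^\tr+V)^{-1}.
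\]
The extended Kalman filter (EKF) runs this recursion with the Jacobians evaluated at $y_k$ in place of $x_k$. With the resulting gain $\tilde\Lambda_k$, it sets
\[
y_0=x_0,\qquad y_{k+1}=f\big(y_k+\tilde\Lambda_k(\eta_k-h(y_k,s_k)),u_k,s_k\big).
\]
The uncertainty remaining at time $k$ is collected in the block diagonal matrix
\[
\Gamma_k(u,s)=\operatorname{diag}(0,\dots,0,\Sigma_k,W,\dots,W),
\]
whose blocks are numbered $0,\dots,N$, with $\Sigma_k$ in position $k$. It depends only on $u_{<k}$ and $s_{<k}$, and $\Gamma_0$ is the variance of $w$.

\begin{lemma}\label{lem:ekf}
For all $(u,s)\in U\times S$ and all noise values, $|y_k-x_k-\gamma\hat\xi_k|\le\gamma^2\Xi$. Moreover, let $a=p(u')-p(u)$ with $u'_{<k}=u_{<k}$, or let $a=Dp(u)t$ with $t_{<k}=0$. Then
\[
a\cdot\hat w^k=a_k\cdot\hat\xi_k,\qquad \Var\big(a\cdot(w-\hat w^k)\big)=a^\tr\Gamma_ka,\qquad \Var(a\cdot\hat w^k)=a^\tr(\Gamma_0-\Gamma_k)a .
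\]
\end{lemma}

\begin{proof}
Suppose that $z_k-x_k-\gamma\xi_k$ and $y_k-x_k-\gamma\hat\xi_k$ are bounded by $\gamma^2\Xi$, and that the EKF variance is within $\gamma\Xi$ of $\Sigma_k$. This holds for $k=0$. The Jacobians and the gain of the EKF are then within $\gamma\Xi$ of $A_k,C_k,\Lambda_k$, since the inverted matrix is at least $V$. Taylor expansion of~\eqref{eq:sys} and of the filter gives the same bounds for $k+1$.

By~\eqref{eq:adj}, $a_j=A_j^\tr a_{j+1}$ for $j<k$. Hence $a\cdot w=a_k\cdot\xi_k+\sum_{j>k}a_j\cdot w_j$. The $w_j$ with $j>k$ are independent of $\xi_k$ and $\tilde\eta_{<k}$. This proves the first two identities, and the third follows by orthogonality.
\end{proof}

The first bound is pathwise, so it also applies in closed loop. To analyze arbitrary controllers, we regard them as functions of the normalized measurements $(\eta_k-h(x_k,s_k))/\gamma$, which carry the same information as the $\eta_k$. A controller can then also be run in the \emph{linear experiment at $\bar u$}. There it receives the outputs of~\eqref{eq:lin}, with Jacobians evaluated along $\bar u$ and along the schedule it chooses.

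\begin{lemma}\label{lem:couple}
Let the noise be Gaussian. Consider a sequence of noise levels $\gamma\to0$, deterministic prices, and controllers such that $u_{<k}\to\bar u_{<k}$ in probability. The true closed loop and the linear experiment can be coupled, with the same $w$, so that their first $k$ measurements agree with probability tending to one. In the linear experiment, the law of $w$ given $\tilde\eta_{<j}$ is Gaussian for every $j$. Its mean and variance are those for a fixed schedule, evaluated at the realized $s_{<j}$.
\end{lemma}

\begin{proof}
Given $w$ and a common record up to time $j-1$, the two $j$-th measurements are Gaussian with variance $V$. Their means differ by at most $K(1+|w|)^K(\gamma+|u_{<j}-\bar u_{<j}|)$. Couple them maximally at each step. The probability that the records first differ at step $j<k$ is at most
\[
\E\big\{\min\{1,K(1+|w|)^K(\gamma+|u_{<j}-\bar u_{<j}|)\}\big\}\to0 .
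\]
The last statement is Bayes' rule: the record determines the schedule, so its likelihood is the same as if that schedule had been fixed.
\end{proof}

\section{Expected Loss of Optimality}\label{sec:loss}

Let $c$ be regular, with minimizer $\bar u$ and $H=H(c)$. We split $H$ according to the time at which a change of plan has to begin. Let $M_k$ be the $d\times d$ matrix with $(H_{<k,<k})^\dagger$ in its upper left corner and zeros elsewhere, so that $M_0=0$ and $M_N=H^\dagger$. Define
\[
H_k=H(M_{k+1}-M_k)H,\qquad k=0,\dots,N-1 .
\]
Equip $\ran H$ with the inner product $t^\tr H^\dagger t'$, and let $\Pi_k$ be the orthogonal projection onto $\{t\in\ran H:t_{<k}=0\}$. The vector $Hb-HM_kHb$ lies in this subspace, and $HM_kHb$ is orthogonal to it. Hence $H_k=(\Pi_k-\Pi_{k+1})H$. It follows that $H_k\succeq0$, that $\sum_kH_k=H$, that the first $k$ block rows of $H_k$ vanish, and that
\begin{equation}\label{eq:orth}
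q\Big(\sum_kH_kb^k\Big)=\frac12\sum_k(b^k)^\tr H_kb^k\qquad\text{for all }b^0,\dots,b^{N-1}\in\R^d .
\end{equation}
At regular prices and at simple ties, respectively, define the loss densities
\begin{align}
L_\reg(c,s)&=\psi(s)+\frac12\sum_{k=0}^{N-1}\Tr\big(\Gamma_k(\bar u,s)\,Dp(\bar u)H_kDp(\bar u)^\tr\big),\label{eq:Lreg}\\
L_\tie(c,s)&=\frac{[p]^\tr\,\Gamma_\kappa(u^+,s)\,[p]}{2\,|[u]|}.\label{eq:Ltie}
\end{align}
Both are continuous in $s$. In this section, $\Delta$ is the loss of the MPC controller~\eqref{eq:mpc} with the EKF and a schedule chosen at time zero. The symbol $\E_c$ denotes the expectation over the noise at the price $c$.

The first step is a bound that holds at every price, however degenerate. With the unit vectors $e_i$, put
\[
\mathcal D_r(c)=\sum_{i=1}^d\big(\varphi(c+re_i)+\varphi(c-re_i)-2\varphi(c)\big).
\]

\begin{lemma}\label{lem:major}
There is a $\Xi$, independent of $c$ and $s$, such that $0\le\Delta\le\gamma^2\psi(s)+2\mathcal D_{\gamma\Xi}(c)$.
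\end{lemma}

\begin{proof}
By~\eqref{eq:taylor} and Lemma~\ref{lem:ekf}, the functions $\gamma P_\gamma(\cdot,w)$ and $\gamma P_\gamma(\cdot,\tilde w^k)$ have a common Lipschitz constant $r=\gamma\Xi$. The plan $u^{k-1}$ is feasible at time $k$, so $R_c(u^k)\le R_c(u^{k-1})+r|u^k-u^{k-1}|$. With $\delta=\max_k|u^k-u^0|$, this gives
\begin{equation}\label{eq:drift}
R_c(u^k)\le2(N-1)r\delta\qquad\text{for all }k .
\end{equation}
Let $\Omega(r)=\max_{u\in U}\{r|u-u^0|-R_c(u)\}$. Testing with a plan that attains $\delta$ shows $2Nr\delta\le\Omega(4Nr)$. Compare both the applied and the clairvoyant input with $u^0$ to obtain
\[
\Delta-\gamma^2\psi(s)\le R_c(u^{N-1})+r\delta+\Omega(r)\le2\Omega(4Nr).
\]
Finally, $\Omega(r)$ is the maximum over $|b|\le r$ of the nonnegative convex function~\eqref{eq:conj} with $\bar u=u^0$. This ball lies in the convex hull of the points $\pm\sqrt d\,re_i$, so $\Omega(r)\le\mathcal D_{\sqrt d\,r}(c)$.
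\end{proof}

We always have $\mathcal D_r\le Kr$, and at a fixed regular price we have $\mathcal D_r\le Kr^2$. These bounds justify dominated convergence over the noise in the next two lemmas.

\begin{lemma}\label{lem:bulk}
If $c$ is regular and the schedules $s_\gamma$ converge to $s$, then $\gamma^{-2}\E_c\{\Delta\}\to L_\reg(c,s)$.
\end{lemma}

\begin{proof}
Fix the noise, and put $\zeta=-Dp(\bar u)^\tr w$. For any applied input $u=\bar u+\gamma t$, equation~\eqref{eq:taylor} gives
\begin{equation}\label{eq:split}
\gamma^{-2}\Delta=\psi(s_\gamma)+q_\gamma(t)-\zeta\cdot t+\varepsilon_\gamma(t)+O_\gamma,\qquad |\varepsilon_\gamma(t)|\le\Xi\,|t|\,(\gamma+|u-\bar u|),
\end{equation}
where $O_\gamma=\max_t\{\zeta\cdot t-q_\gamma(t)-\varepsilon_\gamma(t)\}\ge0$. The maximizers are bounded because $q_\gamma(t)\ge\mu|t|^2$. Thus (N1) and (N2) give $O_\gamma\to\frac12\zeta^\tr H\zeta$.

By~\eqref{eq:drift} and quadratic growth, the vectors $t^k_\gamma=(u^k-\bar u)/\gamma$ are bounded. Put $\zeta^k=-Dp(\bar u)^\tr\hat w^k$, with the estimates taken along $(\bar u,s)$. By Lemma~\ref{lem:ekf}, on bounded feasible sets the rescaled objective of~\eqref{eq:mpc} equals $q_\gamma(t)-\zeta^k\cdot t+o(1)$, up to a constant. Define $t^0=0$ and
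\[
t^k=\operatorname{argmin}\{q(t)-\zeta^k\cdot t:\ t_{<k}=t^{k-1}_{<k}\}=t^{k-1}+\Pi_kH(\zeta^k-\zeta^{k-1}).
\]
We claim that $t^k_\gamma\to t^k$ and $q_\gamma(t^k_\gamma)\to q(t^k)$. This is clear for $k=0$. Assume it for $k-1$, and choose $t'_\gamma\to t^k$ as in (N2). Exchange the tails of $t^{k-1}_\gamma$ and $t'_\gamma$ at time $k$. This gives a vector $a_\gamma\to t^k$ that is feasible at time $k$, and a vector $a'_\gamma\to t^{k-1}$. The two heads have the same limit, so~\eqref{eq:exch} yields
\[
q_\gamma(a_\gamma)+q_\gamma(a'_\gamma)\le q(t^{k-1})+q(t^k)+o(1).
\]
Since $\liminf q_\gamma(a'_\gamma)\ge q(t^{k-1})$, we obtain $\limsup q_\gamma(a_\gamma)\le q(t^k)$. Comparing $t^k_\gamma$ with $a_\gamma$ and using (N1) shows that every limit point of $t^k_\gamma$ solves the problem defining $t^k$, and that the values converge. This solution is unique, which proves the claim.

Summation by parts gives $t^{N-1}=\sum_kH_k\zeta^k$. By~\eqref{eq:split} and~\eqref{eq:orth},
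\[
\gamma^{-2}\Delta\to\psi(s)+q(H\zeta-t^{N-1})=\psi(s)+\frac12\sum_k(\zeta-\zeta^k)^\tr H_k(\zeta-\zeta^k).
\]
Each $H_k$ is a sum of matrices $tt^\tr$ with $t_{<k}=0$. By Lemma~\ref{lem:ekf}, the limit has expectation $L_\reg(c,s)$.
\end{proof}

Near a tie, MPC tunes its early inputs to whichever plan it currently prefers. The next lemma shows that, to first order, this does not make the other plan more expensive. The choice therefore stays open until the branching time.

\begin{lemma}\label{lem:tie}
Let $c$ be a simple tie, let $c_\gamma=c+\gamma b$, and let $s_\gamma\to s$. Put $\theta=b\cdot[u]$, $X=[p]\cdot w$, and $\hat X=[p]\cdot\hat w^\kappa$, with the estimate taken along $(u^+,s)$. Then all limit points of $\gamma^{-1}\E_{c_\gamma}\{\Delta\}$ lie between the two numbers
\begin{equation}\label{eq:profile}
\E\big\{|X-\theta|\,\mathbf 1\{\theta\text{ lies between }X\text{ and }\hat X\}\big\}
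\end{equation}
obtained by excluding and by including the endpoints. Moreover, if $u^0\to u^+$, then $R_c(u^0)$ and $R_c(u^0_{<\kappa},u^-_{\ge\kappa})$ are $o(\gamma)$.
\end{lemma}

\begin{proof}
Fix the noise. Up to a constant, the objective at time $k$ is
\begin{equation}\label{eq:tieobj}
R_c(u)+\gamma\big(P_\gamma(u,\tilde w^k)-b\cdot u\big).
\end{equation}
By~\eqref{eq:drift}, $R_c(u^k)=O(\gamma)$. We pass to subsequences freely, so we may assume that each plan converges to $u^+$ or $u^-$. Let $u$ be the applied input and $\bar u$ its limit. Call $t_j$ \emph{two-sided} if both $t_j$ and $-t_j$ lie in the tangent cone of $U_j$ at $\bar u_j$. We prove by induction on $k$ that
\begin{equation}\label{eq:twosided}
u_j=\bar u_j+\gamma t_j+o(\gamma)\quad\text{with $t_j$ two-sided, for all }j<k .
\end{equation}

Assume~\eqref{eq:twosided}, and let $u^*\in\{u^+,u^-\}$ satisfy $u^*_{<k}=\bar u_{<k}$. Since $u^*$ minimizes $R_c$ over the product $U$, we have $\nabla_{u_j}R_c(u^*)\cdot t_j=0$ for $j<k$. Consequently,
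\begin{equation}\label{eq:open}
R_c(u_{<k},u^*_{\ge k})=o(\gamma).
\end{equation}
Now take $u^*=\lim u^k$, and put $a=u^k_{\ge k}-u^*_{\ge k}$. Optimality in~\eqref{eq:tieobj} gives $R_c(u^k)\le R_c(u_{<k},u^*_{\ge k})+K\gamma|a|$. Combining this with~\eqref{eq:exch} and $|u_{<k}-u^*_{<k}|=O(\gamma)$ yields
\[
R_c(u^*_{<k},u^k_{\ge k})\le K\gamma|a| .
\]
By (N1), $|a|=O(\gamma)$, and the limit points of $(0,a/\gamma)$ lie in the range of the matrix belonging to $u^*$. By (N2), these vectors and their negatives are tangent to $U$ at $u^*$. Taking the $k$-th block proves~\eqref{eq:twosided} for $k+1$. For $k=0$, the argument gives two-sided tangents for all blocks of $u^0$ at its limit. The reasoning behind~\eqref{eq:open} then proves the last assertion of the lemma.

At time $\kappa$, equation~\eqref{eq:open} applies to both minimizers. Since $R_c\ge0$, the limit of $u^\kappa$ minimizes $p(u^\pm)\cdot\hat w^\kappa-b\cdot u^\pm$, by~\eqref{eq:tieobj} and Lemma~\ref{lem:ekf}. It is therefore $u^+$ if $\hat X<\theta$, and $u^-$ if $\hat X>\theta$. Later plans have the same limit, because they contain the input $u_\kappa$. Equation~\eqref{eq:open} with $k=N$ gives $R_c(u)=o(\gamma)$. The clairvoyant value, divided by $\gamma$ after removing the same constant, tends to $\min_\pm\{p(u^\pm)\cdot w-b\cdot u^\pm\}$. Hence $\Delta/\gamma$ tends to $|X-\theta|$ if the worse branch is taken, and to zero otherwise. Taking expectations completes the proof.
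\end{proof}

Either version of~\eqref{eq:profile} has integral $\frac12\E\{(X-\hat X)^2\}=|[u]|\,L_\tie(c,s)$ over $\theta\in\R$. It remains to show that these local limits account for the whole loss. For nonnegative Borel functions $g_\reg(c)$ and $g_\tie(c,\theta)$, write
\[
\mathcal I(g)=\int g_\reg\,\rho\dd c+\int_T\frac{\rho}{|[u]|}\int_\R g_\tie(c,\theta)\dd\theta\dd\HH^{d-1}.
\]

\begin{lemma}\label{lem:int}
Let $\lambda$ be admissible, and let $g_\gamma\ge0$ be Borel functions. Suppose that
\[
\liminf g_\gamma(c)\ge g_\reg(c)\qquad\text{and}\qquad\liminf\gamma\,g_\gamma(c+\gamma b)\ge g_\tie(c,b\cdot[u])
\]
hold at all regular prices and, for all $b$, at all simple ties, respectively. Then $\liminf\int g_\gamma\rho\dd c\ge\mathcal I(g)$. If $g_\gamma\le G_\gamma:=K+2\gamma^{-2}\E\{\mathcal D_{\gamma\Xi}\}$, the corresponding statement with $\limsup$ and reversed inequalities holds as well.
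\end{lemma}

\begin{proof}
Up to an $\HH^{d-1}$-null set, $T$ is the jump set of $\nabla\varphi$. By~\cite[Theorem 3.78]{AFP}, it is therefore, up to such a set, a countable disjoint union of compact sets $T_i$ of simple ties, each contained in a $C^1$ graph in some unit direction $n_i$ and having normal $\nu=[u]/|[u]|$.

Fix $M$. For $i\le M$, the map $(c,t)\mapsto c+\gamma tn_i$ on $T_i\times[-M,M]$ is injective, with Jacobian $\gamma|n_i\cdot\nu|$. For small $\gamma$ the images are disjoint, and almost every price eventually lies outside them. Apply Fatou's lemma on each $T_i\times[-M,M]$ and on the complement of the images. Then substitute $\theta=t\,n_i\cdot[u]$ and let $M\to\infty$. This proves the first statement.

For the second, the limits of the majorant can be computed. At a regular price, $r^{-2}\mathcal D_r\to\Tr H$ as $r\to0$. At a simple tie, $\varphi$ has the directional derivative $\max_\pm b\cdot u^\pm$, so
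\[
\gamma^{-1}\mathcal D_{\gamma r}(c+\gamma b)\to\sum_i\big(r|e_i\cdot[u]|-|\theta|\big)_+,\qquad\theta=b\cdot[u].
\]
The integral of this function over $\theta$ is $r^2|[u]|^2$. Hence $G_\gamma$ has local limits $G_\reg$ and $G_\tie$, and by~\eqref{eq:sbv},
\[
\mathcal I(G)=K+2\,\E\{\Xi^2\}\int\rho\dd(\Tr D^2\varphi)<\infty .
\]
On the other hand,
\[
\int\mathcal D_r\,\rho\dd c=\sum_i\int_{-r}^r(r-|t|)\int\rho(c-te_i)\dd(D^2\varphi)_{ii}(c)\dd t .
\]
The inner integral is continuous in $t$, and it is bounded because $\varphi$ is globally Lipschitz. Thus $\int G_\gamma\rho\dd c\to\mathcal I(G)$. Applying the first statement to $G_\gamma-g_\gamma\ge0$ proves the second.
\end{proof}

\begin{theorem}\label{thm:loss}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, and let $\lambda$ be admissible, as is the case for almost every $\lambda$. For every fixed schedule $s\in S$, certainty equivalent MPC with the EKF satisfies
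\[
\lim_{\gamma\to0}\gamma^{-2}\,\E\{\Delta\}=\int L_\reg(c,s)\,\rho\dd c+\int_TL_\tie(c,s)\,\rho\dd\HH^{d-1}<\infty .
\]
\end{theorem}

\begin{proof}
Apply both parts of Lemma~\ref{lem:int} to $g_\gamma(c)=\gamma^{-2}\E_c\{\Delta\}$. The majorant is provided by Lemma~\ref{lem:major}, and the local limits by Lemmas~\ref{lem:bulk} and~\ref{lem:tie}.
\end{proof}

Thus a change of the active set contributes no separate term as long as the optimal plan varies continuously. Only jumps of the plan do.

\begin{remark}\label{rem:source}
With $\Phi_k=Dp_kH_kDp_k^\tr$, formula~\eqref{eq:Lreg} reads
\[
L_\reg=\psi(s)+\frac12\sum_k\Tr(\Phi_k\Sigma_k)+\frac12\sum_k\sum_{j>k}\Tr\big(W\,Dp_jH_kDp_j^\tr\big).
\]
Suppose that $\bar u$ is interior and $\nabla^2_{uu}F\succ0$, so that $H=(\nabla^2_{uu}F)^{-1}$. Let $G_k(x,u_k)$ be the stage cost plus the optimal cost-to-go. Let $Z_k$ describe the change of plan caused by changing $u_k$ and re-optimizing the later inputs. Then $H_k=Z_k(G_k^{uu})^{-1}Z_k^\tr$ and $Dp_kZ_k=G_k^{xu}$. Hence $\Phi_k=G_k^{xu}(G_k^{uu})^{-1}G_k^{ux}$ is the weight of~\cite{HTLV}.

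The last sum is the value of knowing future disturbances. It does not depend on $s$. It is absent from the expansion in~\cite{HTLV}, but is needed for the clairvoyant benchmark. For $N=1$, $f=z+u$, cost $z_1^2/2$, an unconstrained input, and $\Sigma_0=0$, the expected loss is $\gamma^2W/2$.
\end{remark}

\section{Optimal Self-Reflective Control}\label{sec:sr}

Theorem~\ref{thm:loss} suggests minimizing $L_\tie$ near ties and $L_\reg$ elsewhere. The controller below does so without knowing the set $T$ or the density $\rho$.

Let $u^0$ be the nominal plan. For a time $k$, a rival plan $u'\in U$ with $u'_{<k}=u^0_{<k}$, and a schedule $s$, put $a=p(u')-p(u^0)$ and
\begin{equation}\label{eq:rival}
\mathcal V(k,u',s)=\E\big\{(\gamma\sigma Z-R_c(u'))_+\big\},\qquad\sigma^2=a^\tr\big(\Gamma_0-\Gamma_k(u^0,s)\big)a,
\end{equation}
where $Z$ is a standard normal scalar. This is the linearized benefit of being able to switch to $u'$ at time $k$. Its form is that of the classical expected value of sample information~\cite{Raiffa}. For a given rival, it is evaluated in $O(N)$ operations from two trajectories, their adjoints, and one variance recursion. The controller proceeds as follows.
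\begin{enumerate}
\item Compute $u^0$, and maximize $\mathcal V$ over $(k,u',s)$.
\item If the maximum exceeds $\gamma^{3/2}$, take a maximizing schedule. Otherwise, take a minimizer of $L_\reg(c,\cdot)$, or any schedule if $c$ is not regular.
\item Keep this schedule, and run~\eqref{eq:mpc} with the EKF.
\end{enumerate}

A general controller could adapt its schedule to the measurements, probe with $u$, hedge between plans, or use a nonlinear filter. The next two lemmas show that none of this helps at leading order. For linear quadratic Gaussian problems, the optimality of predetermined measurement schedules is due to Meier, Peschon, and Dressler~\cite{Meier}. The first proof uses a penalty on anticipation, as in information relaxation duality~\cite{BSS}.

\begin{lemma}\label{lem:lowreg}
If the noise is Gaussian and $c$ is regular, every family of controllers satisfies
\[
\liminf\gamma^{-2}\E_c\{\Delta\}\ge\min_{s\in S}L_\reg(c,s).
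\]
\end{lemma}

\begin{proof}
Work along a sequence on which $\gamma^{-2}\E_c\{\Delta\}$ is bounded, and write $u=\bar u+\gamma t$. The decomposition~\eqref{eq:split} holds for every controller and gives $\gamma^{-2}\Delta\ge\mu|t|^2-\Xi|t|$. Thus $t$ is bounded in $L^2$, and $u\to\bar u$ in probability. By the Cauchy--Schwarz inequality, $\E|\varepsilon_\gamma(t)|\to0$.

Use the coupling of Lemma~\ref{lem:couple}, and denote the decisions in the linear experiment by $t'$ and $s'$. In that experiment, let $\zeta^k=\E\{\zeta\mid\tilde\eta_{<k}\}$ and
\[
\beta=\sum_k(M_{k+1}-M_k)H(\zeta-\zeta^k).
\]
All moments of $\beta$ are bounded uniformly in $\gamma$. Its $k$-th summand is supported on the blocks $0,\dots,k$ and has mean zero given $\tilde\eta_{<k}$. Therefore $\E\{\beta\cdot\tau\}=0$ for every square integrable $\tau$ whose $j$-th block is a function of $\tilde\eta_{<j}$ for each $j$.

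This applies to $t'$ with each coordinate clipped to $[-M,M]$. The clipped versions of $t$ and $t'$ agree with probability tending to one. Clipping changes $\E\{\beta\cdot t\}$ by at most $M^{-1/2}\E\{|\beta||t|^{3/2}\}\le KM^{-1/2}$. Hence $\E\{\beta\cdot t\}\to0$.

By~\eqref{eq:phig},
\[
q_\gamma(t)-\zeta\cdot t\ge-\beta\cdot t-\varphi_\gamma(\zeta-\beta).
\]
Insert this into~\eqref{eq:split}. Use Fatou's lemma for $O_\gamma$, and the quadratic bound and locally uniform convergence for $\varphi_\gamma$. This gives
\[
\gamma^{-2}\E_c\{\Delta\}\ge\E\Big\{\psi(s')+\tfrac12\zeta^\tr H\zeta-\tfrac12(\zeta-\beta)^\tr H(\zeta-\beta)\Big\}-o(1).
\]
The vector $\tau=H(\zeta-\beta)=\sum_kH_k\zeta^k$ has the measurability property above, so $\E\{\beta^\tr H(\zeta-\beta)\}=0$. The expectation on the right is thus $\E\{\psi(s')+q(H\beta)\}$, where $H\beta=\sum_kH_k(\zeta-\zeta^k)$. By~\eqref{eq:orth} and Lemmas~\ref{lem:ekf} and~\ref{lem:couple}, it equals $\E\{L_\reg(c,s')\}$.
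\end{proof}

\begin{lemma}\label{lem:lowtie}
Let the noise be Gaussian and $c$ a simple tie. Define $c_\gamma$, $\theta$, and $X$ as in Lemma~\ref{lem:tie}. Let $\sigma_*^2=\min_s[p]^\tr\Gamma_\kappa(u^+,s)[p]$, and let $Y$ be centered Gaussian with variance $\Var X-\sigma_*^2$. Every family of controllers satisfies
\[
\liminf\gamma^{-1}\E_{c_\gamma}\{\Delta\}\ge\E\{(\theta-X)_+\}-\E\{(\theta-Y)_+\}.
\]
The right-hand side is nonnegative, and its integral over $\theta$ is $|[u]|\min_sL_\tie(c,s)$.
\end{lemma}

\begin{proof}
Along a sequence on which $\gamma^{-1}\E_{c_\gamma}\{\Delta\}$ is bounded, the distance of $u$ from $\{u^+,u^-\}$ tends to zero in probability. In particular, $u_{<\kappa}\to u^+_{<\kappa}$. Let $\chi=1$ if $u_\kappa$ is closer to $u^+_\kappa$ than to $u^-_\kappa$, and $\chi=0$ otherwise. Since $R_c(u)\ge0$ and the clairvoyant can use either $u^+$ or $u^-$, equation~\eqref{eq:taylor} gives
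\[
\Delta/\gamma\ge(X-\theta)\chi+(\theta-X)_+
\]
up to an error that tends to zero in probability. Both sides are nonnegative and the right-hand side is at most $|X-\theta|$. The inequality therefore holds in expectation, up to $o(1)$.

The decision $\chi$ depends only on the first $\kappa$ measurements. By Lemma~\ref{lem:couple}, we may pass to the linear experiment at $u^+$. There, with $\hat X=\E\{X\mid\tilde\eta_{<\kappa}\}$,
\[
\E\{(X-\theta)\chi\}=\E\{(\hat X-\theta)\chi\}\ge-\E\{(\theta-\hat X)_+\}.
\]
Given $\tilde\eta_{<\kappa}$, the variable $X$ is Gaussian with mean $\hat X$ and a possibly random variance $\sigma^2\ge\sigma_*^2$. Let $Z,Z'$ be independent standard normal variables, independent of everything else, and put $\tilde Y=\hat X+(\sigma^2-\sigma_*^2)^{1/2}Z$. Then $\tilde Y+\sigma_*Z'$ has the law of $X$. Dividing characteristic functions shows that $\tilde Y$ has the law of $Y$. Jensen's inequality gives $\E\{(\theta-\hat X)_+\}\le\E\{(\theta-Y)_+\}$, which proves the bound.

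For a fixed minimizing schedule, $\hat X$ has the law of $Y$. The bound then coincides with~\eqref{eq:profile} for almost every $\theta$, and it is continuous in $\theta$. This proves the last statement.
\end{proof}

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold with Gaussian noise, and let $\lambda$ be admissible, as is the case for almost every $\lambda$. Then, with the infimum taken over all controllers,
\begin{equation}\label{eq:main}
\lim_{\gamma\to0}\gamma^{-2}\inf\E\{\Delta\}=\int\min_{s\in S}L_\reg(c,s)\,\rho\dd c+\int_T\min_{s\in S}L_\tie(c,s)\,\rho\dd\HH^{d-1}.
\end{equation}
The self-reflective controller of Steps 1--3 attains this limit.
\end{theorem}

\begin{proof}
For any family of controllers, Lemmas~\ref{lem:lowreg} and~\ref{lem:lowtie} and the first part of Lemma~\ref{lem:int} give the lower bound. For the upper bound, we identify the schedules selected in Step~2.

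At a regular price, $\sigma\le K|u'-u^0|$ and $R_c(u')\ge\mu|u'-u^0|^2$ in~\eqref{eq:rival}. Hence $\mathcal V\le K\gamma^2$. For small $\gamma$, the selected schedule minimizes $L_\reg(c,\cdot)$.

Now let $c$ be a simple tie, and run the controller at $c_\gamma=c+\gamma b$. Put
\[
\hat\sigma(s)^2=[p]^\tr\big(\Gamma_0-\Gamma_\kappa(u^+,s)\big)[p],\qquad\hat\sigma_*=\max_s\hat\sigma(s).
\]
The maximizers of $\hat\sigma$ are the minimizers of $L_\tie(c,\cdot)$. We claim that every limit point $s$ of the selected schedules is one of them. This is trivial if $\hat\sigma_*=0$, so assume $\hat\sigma_*>0$.

Pass to a subsequence and label the minimizers so that $u^0\to u^+$. Then $\theta=b\cdot[u]\ge0$, and
\begin{equation}\label{eq:rivalregret}
R_{c_\gamma}(u')=R_c(u')-R_c(u^0)+\gamma\,b\cdot(u^0-u').
\end{equation}
By the last assertion of Lemma~\ref{lem:tie}, the rival $(u^0_{<\kappa},u^-_{\ge\kappa})$ has regret $\gamma\theta+o(\gamma)$. Therefore
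\begin{equation}\label{eq:Vlow}
\liminf\gamma^{-1}\max\mathcal V\ge\E\{(\hat\sigma_*Z-\theta)_+\}>0 ,
\end{equation}
and Step~2 uses a maximizer $(k,u',s_\gamma)$ for small $\gamma$. By~\eqref{eq:Vlow}, its regret is $O(\gamma)$ and its $\sigma$ is bounded away from zero. This forces $u'\to u^-$, and hence $k\le\kappa$. The variance of a least squares estimate increases with the number of measurements, so $\limsup\sigma\le\hat\sigma(s)$. Also, \eqref{eq:rivalregret} gives $\liminf R_{c_\gamma}(u')/\gamma\ge\theta$. It follows that
\[
\E\{(\hat\sigma(s)Z-\theta)_+\}\ge\E\{(\hat\sigma_*Z-\theta)_+\}.
\]
This expectation is strictly increasing in the standard deviation, so $\hat\sigma(s)=\hat\sigma_*$, as claimed.

The Gaussian pair $(X,\hat X)$, and thus the function~\eqref{eq:profile}, has the same law or value for all minimizers of $L_\tie(c,\cdot)$. Lemmas~\ref{lem:major}--\ref{lem:tie} and the second part of Lemma~\ref{lem:int} now give the upper bound in~\eqref{eq:main}.
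\end{proof}

\begin{corollary}\label{cor:sep}
Under the conditions of Theorem~\ref{thm:opt} and without probing inputs, the expected cost of certainty equivalent MPC with the EKF, averaged over the price, exceeds the optimal dual control cost by $o(\gamma^2)$.
\end{corollary}

\begin{proof}
If $S$ is a single point, Steps 1--3 reduce to this controller.
\end{proof}

\begin{remark}
The corollary does not hold uniformly in the price. Let $N=2$, $U_0=\{0,1\}$, $U_1=\{-1,1\}$, and $\lambda=0$. Let one constant state equal $\gamma X$, with $X$ standard normal, and let it be measured at time zero. A second state stores $u_0$, so that the cost can be taken as $\gamma Xu_0u_1$. At $c=(-\gamma^2,0)$, MPC chooses $u_0=0$. Choosing $u_0=1$ and then $u_1=-\operatorname{sign}\eta_0$ is better by an amount of order $\gamma$. Here four plans nearly tie. The corollary shows that such prices contribute only $o(\gamma^2)$ in total.
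\end{remark}

\section{Case Study}\label{sec:case}

Both examples have Gaussian noise and
\[
N=2,\quad x_0=0,\quad f=z+u,\quad l=0,\quad m=\tfrac12|z|^2,\quad\lambda=1,\quad\psi=0,\quad\Sigma_0=I,\quad W=0.
\]
One scalar measurement reduces a unit variance to $\epsilon=V/(1+V)$. The bound $M$ below is large enough to be inactive near the support of $\rho$.

First, let the state be scalar and $h=z$. The nominal cost is $\frac12u^\tr Gu$, where
\[
G=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad G^{-1}=\frac13\sum_{e\in\mathcal E}ee^\tr,\qquad\mathcal E=\{(1,0),(0,1),(1,-1)\},
\]
and $p_k=u_0+u_1$. For $U_k=[-M,M]$, we find $\Phi_0=\frac16$ and $\Phi_1=\frac12$. The limit~\eqref{eq:main} is $\frac1{12}+\frac\epsilon4$.

Now restrict the inputs to the grid $\delta\mathbb Z\cap[-M,M]$. The weight is admissible by Remark~\ref{rem:finite}, and $L_\reg=0$. The nominal plan is the grid point closest to $G^{-1}c$ in the norm defined by $G$. This lattice is hexagonal, so $[u]=\pm\delta e$ with $e\in\mathcal E$. By~\eqref{eq:sbv},
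\[
\int\rho\dd D^2\varphi=\sum_{e\in\mathcal E}\alpha_e\,ee^\tr,\qquad\alpha_e=\int_{\{[u]=\pm\delta e\}}\frac{\delta^2\rho}{|[u]|}\dd\HH^1 .
\]
As $\delta\to0$, the convex function $\varphi$ converges to $\frac12c^\tr G^{-1}c$ near the support of $\rho$, so the left-hand side tends to $G^{-1}$. The three matrices $ee^\tr$ are linearly independent. Hence $\alpha_e\to\frac13$. The first direction has branching time $0$, the second has branching time $1$, and the third has $[p]=0$. The limit~\eqref{eq:main} therefore tends to $\frac16+\frac\epsilon6$. For an accurate sensor, a fine grid thus almost doubles the minimal loss coefficient, although the pointwise expansion predicts no loss. The limits $\gamma\to0$ and $\delta\to0$ do not commute.

Second, let the state have two components, with $U_0=\{0\}$ and $U_1=[-M,M]\times\{0,1\}$. The probing input $s_0\in\{0,1\}$ selects the measured component through $h=s_0z^{(1)}+(1-s_0)z^{(2)}$. The ties form the hyperplane on which the price of the binary input equals $1$, and the weight is admissible by inspection. Let $\varrho>0$ be the marginal density of this price at $1$. We obtain
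\[
L_\reg=\tfrac14(\Sigma_1)_{11},\qquad L_\tie=\tfrac12(\Sigma_1)_{22}.
\]
Minimizing $\frac12\sum_k\Tr(\Phi_k\Sigma_k)$ always selects the first sensor. Theorems~\ref{thm:loss} and~\ref{thm:opt} give the following values.
\begin{center}
\begin{tabular}{|l|c|}
\hline
schedule & $\lim\gamma^{-2}\E\{\Delta\}$\\
\hline
always the first sensor & $\epsilon/4+\varrho/2$\\
always the second sensor & $1/4+\epsilon\varrho/2$\\
Steps 1--3 (optimal) & $\epsilon/4+\epsilon\varrho/2$\\
\hline
\end{tabular}
\end{center}
As $V\to0$, the ratio of either of the first two values to the optimal one tends to infinity.

\section{Conclusions}\label{sec:concl}

For smooth finite-horizon problems with compact input sets, random linear prices, and almost every input weight, the leading term of the expected loss of optimality has been determined without a regularity assumption on the nominal solution. It consists of a volume term, which extends the formula of self-reflective MPC, and a surface term carried by ties between plans. For Gaussian noise, using both terms to schedule the probing inputs is asymptotically optimal among all dual controllers. The analysis assumes that the nominal problems are solved globally, and it gives no rate for the remainder. State constraints and estimates that are uniform in the horizon remain open.

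\begin{thebibliography}{99}\small

\bibitem{AAC} G.~Alberti, L.~Ambrosio, and P.~Cannarsa, On the singularities of convex functions, Manuscripta Math., 76 (1992).

\bibitem{Aldridge} I.~Aldridge, Regret equals integrated covariance: exact identities for the value of information in stochastic optimization, arXiv:2611.05227, 2026.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.

\bibitem{Beier} R.~Beier and B.~V\"ocking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput., 35 (2006).

\bibitem{BDR} S.~Bianchini, C.~De Lellis, and R.~Robyr, SBV regularity for Hamilton--Jacobi equations in $\R^n$, Arch. Ration. Mech. Anal., 200 (2011); arXiv:1002.4087.

\bibitem{BSS} D.~B. Brown, J.~E. Smith, and P.~Sun, Information relaxations and duality in stochastic dynamic programs, Oper. Res., 58 (2010).

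\bibitem{Cao} D.~Cao, B.~Du, A.~Lowitt, S.~Choi, S.~Dean, and Y.~Sattar, Dual control of linear systems from bilinear observations with belief space model predictive control, arXiv:2604.24663, 2026.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

\bibitem{Federer} H.~Federer, Geometric Measure Theory, Springer, 1969.

\bibitem{Feldbaum} A.~A. Feldbaum, Dual control theory I--IV, Automation and Remote Control, 21--22 (1960--1961).

\bibitem{Fleming} W.~H. Fleming, Stochastic control for small noise intensities, SIAM J. Control, 9 (1971).

\bibitem{HTLV} B.~Houska, D.~Telen, F.~Logist, and J.~Van Impe, Self-reflective model predictive control, SIAM J. Control Optim., 55 (2017); arXiv:1610.03228.

\bibitem{Lindley} D.~V. Lindley, The use of prior probability distributions in statistical inference and decisions, Proc. Fourth Berkeley Symposium, vol.~1, 1961.

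\bibitem{Maynard} L.~Maynard-Zhang, S.~Choi, Y.~Sattar, Y.~Jedra, S.~Dean, and M.~Fazel, Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations, arXiv:2610.33412, 2026.

\bibitem{Meier} L.~Meier, J.~Peschon, and R.~Dressler, Optimal control of measurement subsystems, IEEE Trans. Automat. Control, 12 (1967).

\bibitem{Messerer} F.~Messerer, K.~Baumg\"artner, S.~Lucia, and M.~Diehl, Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty, IEEE Control Syst. Lett., 8 (2024); arXiv:2403.04559.

\bibitem{Raiffa} H.~Raiffa and R.~Schlaifer, Applied Statistical Decision Theory, Harvard University, 1961.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{Sattar} Y.~Sattar, S.~Choi, Y.~Jedra, M.~Fazel, and S.~Dean, Sub-optimality of the separation principle for quadratic control from bilinear observations, arXiv:2504.11555, 2025.

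\bibitem{Spingarn} J.~E. Spingarn and R.~T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res., 4 (1979).

\bibitem{Yan} C.~Yan and A.~Reiffers-Masson, Certainty equivalence control-based heuristics in multi-stage convex stochastic optimization problems, arXiv:2308.13166, 2023.

\bibitem{ZVS} K.~Ziliaskopoulos, A.~Vinel, and A.~E. Smith, The curvature of regret in contextual linear optimization, arXiv:2610.01980, 2026.

\end{thebibliography}

\end{document}
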